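# ON-DEMAND ACCURACY FOR DIAGONALLY CONSTRAINED SEMIDEFINITE PROGRAMS: $\varepsilon^{-3/2}$ MATRIX-VECTOR PRODUCTS, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For semidefinite programs with a prescribed diagonal, such as the Max-Cut relaxation, we study the total work of a solver, including the work done inside its oracle. Suppose the cost matrix has spectral norm at most one and the diagonal is positive with unit sum. We give a randomized method that finds feasible primal and dual points with gap $\varepsilon$ using $\tilde O(\varepsilon^{-3/2})$ products of the cost matrix with vectors. We also prove that every randomized method needs $\Omega(\varepsilon^{-3/2})$ products in the worst case, in a dimension polynomial in $1/\varepsilon$. For a graph with edge set $E$ and positive weights, the Max-Cut relaxation is solved to relative accuracy $\varepsilon$ in $\tilde O(|E|\varepsilon^{-3/2})$ exact arithmetic operations. The best earlier nearly linear bound known to us has exponent $7/2$. The method uses an oracle with on-demand accuracy, and a whole run costs as much as polylogarithmically many accurate calls. It also solves packing semidefinite programs given in factored form in $\tilde O(\varepsilon^{-5/2})$ operations per nonzero entry, independently of the width.

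**Keywords:** inexact oracles, semidefinite programming, Max-Cut, oracle complexity.

## 1. Introduction

This work deals with the dual pair

$$f_*:=\min\{\langle w,x\rangle:\ \mathrm{Diag}(x)\succeq C\}=\max\{\langle C,X\rangle:\ X\succeq0,\ \mathrm{diag}(X)=w\},\tag{1}$$

where $C$ is a symmetric $n\times n$ matrix with $\|C\|\le1$, and $w$ is a positive vector whose entries sum to one. The matrix is too large to factorize, and is used only through products with vectors. Relaxations of Max-Cut [GW95] and of other Boolean quadratic problems have this form after a diagonal scaling. The minimization problem is a classical target for bundle methods [HR00]. Its oracle is an iterative eigenvalue computation, whose cost grows with the accuracy requested.

De Oliveira and Sagastizábal [OS14] formalized oracles whose accuracy is chosen by the solver at each call. They showed that level methods keep their order of iteration complexity when errors are a fraction of the optimality gap, and they observed large savings in running time. Their estimates count iterations, and so leave open how much oracle work can be saved. We settle this question for (1), up to logarithmic factors.

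General first-order solvers for semidefinite games take $\tilde O((\text{width}/\varepsilon)^{5/2})$ products; see [CDST19], the discussion in [JT23], and [BDGV26] for recent sublinear methods. For (1) with a uniform diagonal the width is of order $n$, so these bounds are not dimension-free. Nearly linear time was reached for Max-Cut on regular graphs in [AK07]. For a general cost matrix $M$ and a unit diagonal, Lee and Padmanabhan [LP20] reach error $\varepsilon\sum_{ij}|M_{ij}|$ in time $\tilde O(\mathrm{nnz}(M)\varepsilon^{-7/2})$, which is the best such bound known to us. This error measure is covered by (1): take $D_{ii}=\sum_j|M_{ij}|$, $C=D^{-1/2}MD^{-1/2}$ and $w=\mathrm{diag}(D)/\mathrm{tr}D$.

For packing programs, the width-independent methods in [PTZ16, ALO16, JLT20] need between $\tilde O(\varepsilon^{-2})$ and $\tilde O(\varepsilon^{-3})$ iterations. Their nearly linear implementations apply a matrix function to $\tilde O(\varepsilon^{-2})$ random vectors at each iteration.

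We prove the following results. The algorithms are randomized and use exact arithmetic.

- Problem (1) is solved to gap $\varepsilon$ with $\tilde O(\varepsilon^{-3/2})$ products. For positive edge weights, the Max-Cut relaxation is solved to relative accuracy $\varepsilon$ in $\tilde O(|E|\varepsilon^{-3/2})$ operations (Corollary 3.8).
- For general $C$, finding an $\varepsilon$-optimal feasible point on either side of (1) takes $\Omega(\varepsilon^{-3/2})$ products, for some $n=O(\varepsilon^{-6})$ (Theorem 5.3).
- Factored packing programs are solved in $\tilde O(\varepsilon^{-5/2})$ operations per nonzero entry (Theorem 4.1).

Up to logarithms, the method takes $1/\varepsilon$ iterations, and an accurate oracle call uses $1/\varepsilon$ random vectors at $\varepsilon^{-1/2}$ products each. The saving comes from the slow variation of the matrix that the oracle samples. Its squared displacement over any time interval is bounded by the sum of the squared residuals and errors in that interval, with no factor for the length (Lemma 3.5). Most calls can therefore update an earlier answer with few vectors. As in [OS14], the errors stay proportional to a measure of optimality. Unlike [OS14], the method keeps no bundle.

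Several ingredients are known. The reformulation in Section 2 goes back to [Nes11], and multiplicative updates for it with exact matrix functions appear in [Zha22]. The exponential penalty and the Golden–Thompson step follow [Nes07, ALO16]. Randomized scaling iterations for (1) were proposed in [Lin23]. It is known that rank $O(1/\varepsilon)$ suffices for (1); see [MMMO17]. Dyadic updates of estimates are used in [WZZ22], and Lemma 2.5 is a variance form of an observation in [Sch06]. The conditioning of Wishart matrices in Section 5 comes from [BHSW20].

Section 2 describes the oracle, and Section 3 states and analyzes the method. Section 4 treats packing programs, Section 5 proves the lower bound, and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A Gaussian matrix has independent standard normal entries. The symbol $\tilde O$ hides powers of logarithms of the dimensions, of $1/\varepsilon$, and of the inverse failure probability.

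## 2. Oracles with on-demand accuracy for eigenvalue constraints

We work with a problem more general than (1). Let $L=[L_1\ \cdots\ L_m]\in\mathbb R^{n\times q}$, and let $I_i$ be the set of column indices of the block $L_i$. For $z\in\mathbb R^m$ with positive entries, put

$$A_i:=L_iL_i^\top,\qquad N(z):=\sum_iz_iA_i,\qquad\lambda(z):=\|N(z)\|,\qquad\Pi(z):=\sum_i\frac1{z_i}.$$

Thus $N(z)=LZL^\top$, where the diagonal matrix $Z$ equals $z_i$ on $I_i$. The problem is

$$v:=\min\{\Pi(z):\ z>0,\ N(z)\preceq I\}.\tag{2}$$

By the Cauchy–Schwarz inequality, every nonzero matrix $V$ with $n$ rows gives a lower bound

$$g(V):=\frac{\big(\sum_i\|L_i^\top V\|_F\big)^2}{\|V\|_F^2}\le v .$$

We call $(z,V)$ an *$\varepsilon$-solution* if $N(z)\preceq I$ and $\Pi(z)\le(1+\varepsilon)g(V)$. Multiplying $L$ by a scalar only rescales $z$.

**Assumption 2.1.** *All blocks $L_i$ are nonzero, and a number $\Lambda$ is known with $1\le\|L\|^2\le\Lambda$.*

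For an explicit matrix, dividing by the largest column norm gives $\Lambda=q$. The point $z_i=1/\Lambda$ is feasible, every feasible point has $\min_iz_i\le1$, and $z/\lambda(z)$ is always feasible. Hence

$$1\le v\le m\Lambda\qquad\text{and}\qquad v\le\lambda(z)\Pi(z).\tag{3}$$

**Example 2.2** (Max-Cut). Suppose each block is a single column. Then $N(z)\preceq I$ is equivalent to $L^\top L\preceq\mathrm{Diag}(1/z)$. Normalize the rows of $L^\top V$ to get a matrix $Q$, replacing any zero row by an arbitrary unit vector. Since $\sum_i|L_i^\top V|=\langle LQ,V\rangle$, an $\varepsilon$-solution satisfies

$$\mathrm{diag}(QQ^\top)=\mathbf 1,\qquad\Pi(z)\le(1+\varepsilon)\langle L^\top L,QQ^\top\rangle .\tag{4}$$

If $L$ is the weighted edge-vertex incidence matrix of a graph without isolated vertices, then $L^\top L$ is its Laplacian. In that case (4) solves the Max-Cut relaxation to relative accuracy $\varepsilon$.

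**Example 2.3** (Problem (1)). Let $\varepsilon\le1/2$. A Taylor polynomial of $\sqrt{2+t}$ of degree $O(\log(1/\varepsilon))$, evaluated at $C$, gives a symmetric matrix $R$ with $\|R^2-C-2I\|\le\varepsilon$. Take $L=R\,\mathrm{Diag}(w)^{1/2}$, with one column per block. Since $\frac12\max_iw_i\le\|L\|^2\le4\max_iw_i$, Assumption 2.1 holds with $\Lambda=8$ after scaling.

Given an $\varepsilon$-solution and $Q$ as in (4), the points

$$x_i:=\frac1{w_iz_i}-2+\varepsilon,\qquad X:=\mathrm{Diag}(w)^{1/2}QQ^\top\mathrm{Diag}(w)^{1/2}$$

are feasible for (1). Their gap is at most $\varepsilon\langle R^2,X\rangle+2\varepsilon\le6\varepsilon$.

We now fix the parameters. Given $\varepsilon,\delta\in(0,1/2]$, let

$$\ell:=\Big\lceil c_1\log\frac{2mn\Lambda}{\varepsilon\delta}\Big\rceil,\qquad\mu:=2^{-J},\qquad\theta:=\mu\ell\in(c_0\varepsilon/2,\,c_0\varepsilon],\qquad K:=30000J,$$

where $J$ is an integer. The absolute constant $c_0\le1/4$ is chosen in the proof of Theorem 3.7. The absolute constant $c_1$ is then taken so large that

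$$\ell\ge\max\{10,\log(64n)\},\qquad2800\,m\Lambda\ell\le\frac{\delta^2}{10}\,\mu^2e^\ell.\tag{5}$$

In particular, $J\ge6$ and $\mu e^\ell\ge3m\Lambda$. Define

$$U(z):=\exp\Big(\frac{N(z)-I}{2\mu}\Big),\qquad\alpha_i(z,V):=\sqrt{z_i}\,\|L_i^\top V\|_F,\qquad\alpha(z):=\alpha(z,U(z)).$$

The oracle has to estimate the vector $\alpha(z)$.

By [SV14, Thm. 4.1], the function $e^{-y}$ is approximated within $\eta$ on $[0,b]$ by an explicit polynomial of degree $O\big(\sqrt{\max\{b,\log(1/\eta)\}\log(1/\eta)}\big)$. Apply this with $y=(1+\theta-\nu)/(2\mu)$ for $\nu\in[0,1+\theta]$, and with $\eta=\mu e^{-\ell/2}/\sqrt n$. We obtain a fixed polynomial of degree $O(\sqrt{\ell/\mu})$ whose value $\tilde U(z)$ at $N(z)$ satisfies

$$\|\tilde U(z)-U(z)\|_F\le\mu\qquad\text{whenever }\lambda(z)\le1+\theta.\tag{6}$$

Oracle calls are grouped in *cycles*, at points $z_t$ for $t=0,\dots,1/\mu-1$. We write $U_t=U(z_t)$ and $\tilde U_t=\tilde U(z_t)$. For $t\ge1$, let $\omega(t)$ be the largest power of two dividing $t$, and put $t^-:=t-\omega(t)$. For a matrix $F$ with $k$ columns, let $\mathrm{rn}(F)$ be the vector of its row norms divided by $\chi_k$, the mean norm of a Gaussian vector in $\mathbb R^k$.

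**Inexact Oracle 2.4** (Dyadic update strategy).

**Step 0** (accuracy). Put $k=K/\mu$ if $t=0$, and $k=K\omega(t)$ otherwise. Draw a new Gaussian matrix $G\in\mathbb R^{n\times k}$.

**Step 1** (row estimates). If $t=0$, set $r_0:=\mathrm{rn}(L^\top\tilde U_0G)$. Otherwise set
$$r_t:=r_{t^-}+\mathrm{rn}(L^\top\tilde U_tG)-\mathrm{rn}(L^\top\tilde U_{t^-}G).$$

**Step 2** (answer). Return the vector $a_t$ with entries $a_{t,i}:=\big(z_{t,i}\sum_{j\in I_i}r_{t,j}^2\big)^{1/2}$. □

The oracle error is $e_t:=|a_t-\alpha(z_t)|$. Step 1 updates norms rather than squared norms, which allows us to use the following bound.

**Lemma 2.5.** *Let $G\in\mathbb R^{n\times k}$ be Gaussian with $k\ge4$, and put $\zeta(y):=|G^\top y|/\chi_k-|y|$. Then $\mathbb E\zeta(y)=0$ and*
$$\mathbb E\big(\zeta(y)-\zeta(y')\big)^2\le\frac{20}k|y-y'|^2 .$$

*Proof.* The first claim is the definition of $\chi_k$. The Gaussian Poincaré inequality $\mathrm{Var}\,F\le\mathbb E|\nabla F|^2$ gives $\chi_k^2\ge k-1\ge3k/4$. We apply the same inequality to $F(G)=|G^\top y|-|G^\top y'|$.

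If $y$ or $y'$ vanishes, then $\|\nabla F\|_F\le|y-y'|$. Otherwise $\nabla F=yu^\top-y'u'^\top$, where $u$ and $u'$ are the unit vectors along $G^\top y$ and $G^\top y'$. Since $|u-u'|\le2|G^\top(y-y')|/|G^\top y'|$,

$$\|\nabla F\|_F\le|y-y'|+2|y'|\frac{|G^\top(y-y')|}{|G^\top y'|}.$$

Write $y-y'=cy'+y^\perp$ with $y^\perp\perp y'$. By independence of $G^\top y'$ and $G^\top y^\perp$,

$$\mathbb E\,\frac{|y'|^2|G^\top(y-y')|^2}{|G^\top y'|^2}=c^2|y'|^2+\frac k{k-2}|y^\perp|^2\le2|y-y'|^2 .$$

Thus $\mathrm{Var}\,F\le(1+2\sqrt2)^2|y-y'|^2\le15|y-y'|^2$. Dividing by $\chi_k^2$ ends the proof. □

**Proposition 2.6.** *Fix $z_0$ with $\lambda(z_0)\le2$. Suppose each $z_t$ is determined by the earlier answers and satisfies $z_t\le2z_0$. Suppose also that each $\tilde U_t$ is a function of $z_t$ with $\|\tilde U_t-U_t\|_F\le\mu$. Then, over one cycle,*

$$\sum_t\mathbb Ee_t^2\le\frac{320}K\Big(\|U_0\|_F^2+\sum_{t\ge1}\mathbb E\|U_t-U_{t^-}\|_F^2\Big)+9\mu .$$

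*Proof.* Let $\eta_t\in\mathbb R^q$ be $r_t$ minus the vector of row norms of $L^\top\tilde U_t$. Since $\|Z_t^{1/2}L^\top\|^2=\lambda(z_t)\le4$, the triangle inequality gives $e_t\le|Z_t^{1/2}\eta_t|+2\mu$. Hence

$$e_t^2\le4|Z_0^{1/2}\eta_t|^2+8\mu^2 .$$

By Lemma 2.5, the increment $\eta_t-\eta_{t^-}$ has mean zero given the past. Applying the lemma to each row, and using $\|Z_0^{1/2}L^\top\|^2\le2$, we get

$$\mathbb E|Z_0^{1/2}\eta_t|^2\le\mathbb E|Z_0^{1/2}\eta_{t^-}|^2+\frac{40\,\mathbb E\|\tilde U_t-\tilde U_{t^-}\|_F^2}{K\omega(t)},\qquad\mathbb E|Z_0^{1/2}\eta_0|^2\le\frac{40\mu}K\|\tilde U_0\|_F^2 .$$

When this recursion is unrolled, the term created at $t\ge1$ appears at the $\omega(t)$ times in $[t,t+\omega(t))$. The initial term appears $1/\mu$ times. Therefore

$$\sum_t\mathbb Ee_t^2\le\frac{160}K\Big(\|\tilde U_0\|_F^2+\sum_{t\ge1}\mathbb E\|\tilde U_t-\tilde U_{t^-}\|_F^2\Big)+8\mu .$$

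To finish, use $\|\tilde U_0\|_F^2\le2\|U_0\|_F^2+2\mu^2$ and $\|\tilde U_t-\tilde U_{t^-}\|_F^2\le2\|U_t-U_{t^-}\|_F^2+8\mu^2$. □

## 3. Scaling method with on-demand accuracy

### 3.1. Theoretical development

The method decreases the convex function

$$\Phi(z):=\Pi(z)+\mu\,\mathrm{tr}\,\rho(z),\qquad\rho(z):=U(z)^2 .$$

With $\beta_i(z):=z_i^{-1/2}$, we have

$$z_i\,\partial_i\Phi=\alpha_i^2-\beta_i^2,\qquad|\beta|^2=\Pi,\qquad|\alpha(z,V)|^2=\langle N(z),VV^\top\rangle .$$

We measure optimality by the *residual* $h(z):=\alpha(z)-\beta(z)$, and write $H:=|h|$. For convenience we also put $\Psi:=\Phi-(1-\theta)v$.

**Proposition 3.1.** *Let $z>0$.*

*(i) For every $V\ne0$,*
$$g(V)\ge\frac{\langle N(z),VV^\top\rangle}{\|V\|_F^2}\Big(\Pi(z)-|\alpha(z,V)-\beta(z)|^2\Big).$$

*(ii) If $\Phi(z)\le\mu e^\ell$, then $\lambda(z)\le1+\theta$. In all cases, $\Psi(z)\ge0$.*

*Proof.* Write $\alpha=\alpha(z,V)$, so that $g(V)=\langle\alpha,\beta\rangle^2/\|V\|_F^2$. The distance from $\beta$ to the line spanned by $\alpha$ is at most $|\alpha-\beta|$. Hence $\langle\alpha,\beta\rangle^2\ge|\alpha|^2(|\beta|^2-|\alpha-\beta|^2)$, which is (i).

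The first claim in (ii) follows from $\Phi\ge\mu e^{(\lambda-1)/\mu}$. If $\lambda\le1+\theta$, then (3) gives $\Phi\ge v/(1+\theta)\ge(1-\theta)v$. Otherwise $\Phi>\mu e^\ell\ge v$. □

The next result shows that the gap is quadratic in the residual.

**Proposition 3.2.** *If $\lambda(z)\le4$, then*

$$\Psi\le5H^2+4\theta v\qquad\text{and}\qquad\mathrm{tr}\,\rho\le6v+18H^2 .\tag{7}$$

*If moreover $H^2\le\Pi/4$, then $\mathrm{tr}\,\rho\le6v$ and $\langle N,\rho\rangle\ge(1-\theta)\,\mathrm{tr}\,\rho$.*

*Proof.* Suppose first that $H^2\le\Pi/4$. Then $\Pi/4\le\langle N,\rho\rangle\le9\Pi/4$. By (3) we have $\Pi\ge1/4$, so $\mathrm{tr}\,\rho\ge1/64$. Since $N=I+\mu\log\rho$, and the entropy of $\rho/\mathrm{tr}\,\rho$ is at most $\log n$,

$$\frac{\langle N,\rho\rangle}{\mathrm{tr}\,\rho}\ge1+\mu\log\frac{\mathrm{tr}\,\rho}n\ge1-\theta .$$

Proposition 3.1(i) with $V=U(z)$ now gives $v\ge(1-\theta)(\Pi-H^2)$. Hence $\Pi\le(1+2\theta)v+H^2$ and $\Pi\le2v$. It follows that $\mathrm{tr}\,\rho\le3\Pi\le6v$ and $\Phi\le(1+3\theta)v+H^2$, which proves (7).

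Suppose now that $H^2>\Pi/4$. Then $\langle N,\rho\rangle\le9H^2$. Splitting the spectrum of $N$ at $1/2$ gives

$$\mathrm{tr}\,\rho\le2\langle N,\rho\rangle+ne^{-1/(2\mu)}\le18H^2+1 .$$

Thus $\Phi\le4H^2+\mu(18H^2+1)\le5H^2+v$, and (7) holds again. □

Given an estimate $a\ge0$ of $\alpha(z)$, the next iterate is

$$z_i^+:=z_i\Big(1-\frac\mu8u_i\Big),\qquad u_i:=\frac{a_i-\beta_i}{a_i+\beta_i}\in[-1,1].\tag{8}$$

**Algorithm 3.3.** Scaling Method with On-demand Accuracy

**Step 0** (initialization). Set $z_i=1/(2\Lambda)$ for all $i$.

**Step 1** (cycle). Put $z_0=z$. For $t=0,\dots,1/\mu-1$, obtain $a_t$ from Oracle 2.4 and compute $z_{t+1}$ by (8). Set $z=z_{1/\mu}$.

**Step 2** (loop). Repeat Step 1 until $193\ell+1$ cycles have been completed.

**Step 3** (primal-dual pair). Draw $\tau$ uniformly from $\{0,\dots,1/\mu-1\}$, and take $z_\tau$ from the last cycle. Set $\bar z=z_\tau/(1+\theta)$ and $V=\sqrt\mu\,\tilde U(z_\tau)G$, where $G$ is a new Gaussian matrix with $1/\mu$ columns.

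**Step 4** (stopping test). If $V\ne0$ and $\Pi(\bar z)\le(1+\varepsilon)g(V)$, return $(\bar z,V)$. Otherwise start a new run from Step 0, making at most $\lceil\log_2(2/\delta)\rceil$ runs. □

### 3.2. Convergence analysis

We first consider a single step.

**Lemma 3.4.** *Let $\lambda(z)\le4$ and let $z^+$ be given by (8). Put $e=|a-\alpha|$ and $\sigma_i=(\alpha_i+\beta_i)u_i$. Then $|\sigma-h|\le2e$, and*

$$\Phi(z^+)\le\Phi(z)-\frac\mu{16}H^2+\frac\mu4e^2,\qquad|\Phi(z^+)-\Phi(z)|\le\frac\mu8\big(H^2+|\sigma|^2\big).$$

*Proof.* A direct calculation gives $\sigma_i-h_i=2\beta_i(a_i-\alpha_i)/(a_i+\beta_i)$, so $|\sigma-h|\le2e$.

Put $\Delta_i=-\mu u_i/8$, and let $\Delta$ be the corresponding diagonal matrix of order $q$. The matrix $D:=N(z^+)-N(z)$ equals $LZ^{1/2}\Delta Z^{1/2}L^\top$. Since $\|LZ^{1/2}\|^2\le4$,

$$\|D\|\le\mu/2,\qquad D^2\preceq4\sum_iz_i\Delta_i^2A_i .$$

The Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$, together with $e^y\le1+y+y^2$ for $|y|\le1$, yields

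$$\mu\,\mathrm{tr}\,\rho(z^+)\le\mu\,\mathrm{tr}\,\rho(z)+\sum_i\alpha_i^2\Delta_i+\frac4\mu\sum_i\alpha_i^2\Delta_i^2 .$$

Also $(1+\Delta_i)^{-1}\le1-\Delta_i+2\Delta_i^2$. Using $(\alpha_i^2-\beta_i^2)u_i=h_i\sigma_i$ and $(\alpha_i^2+\beta_i^2)u_i^2\le\sigma_i^2$, we obtain

$$-\frac\mu8\langle h,\sigma\rangle\le\Phi(z^+)-\Phi(z)\le-\frac\mu8\langle h,\sigma\rangle+\frac\mu{16}|\sigma|^2=\frac\mu{16}\big(|\sigma-h|^2-H^2\big),$$

where the left inequality is convexity. Both claims follow. □

The next lemma is the source of the saving. A triangle inequality over the individual steps would lose a factor $t-s$.

**Lemma 3.5.** *Suppose a cycle starts with $\lambda(z_0)\le2$. Then any two of its iterates agree entrywise within a factor $8/7$. Moreover, for $s<t$ in the cycle,*

$$\|U_t-U_s\|_F^2\le6\sum_{l=s}^{t-1}\big(H_l^2+e_l^2\big).$$

*Proof.* The first claim follows from $(1-\mu/8)^{1/\mu}\ge7/8$ and $(1+\mu/8)^{1/\mu}\le8/7$. In particular, Lemma 3.4 applies at every step.

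For symmetric matrices $A$ and $B$,

$$\mathrm{tr}\,e^B-\mathrm{tr}\,e^A-\langle e^A,B-A\rangle\ge\|e^{B/2}-e^{A/2}\|_F^2 .$$

Indeed, both sides are sums over pairs of eigenvalues of $A$ and $B$, weighted by the squared inner products of the eigenvectors. The inequality holds term by term, because $e^y-1-y\ge(e^{y/2}-1)^2$. As $\Pi$ is convex, we deduce

$$\mu\|U(z)-U(\hat z)\|_F^2\le\Phi(z)-\Phi(\hat z)-\langle\nabla\Phi(\hat z),z-\hat z\rangle .\tag{9}$$

Let $\hat z$ be the iterate with the smallest residual among $z_s,\dots,z_{t-1}$, and mark its quantities with a hat. For $s\le l<t$ we have

$$|\hat\alpha_i^2-\hat\beta_i^2|\le\hat h_i^2+2|\hat h_i|\hat\beta_i,\qquad\hat\beta_i\frac{z_{l,i}}{\hat z_i}=\beta_{l,i}\Big(\frac{z_{l,i}}{\hat z_i}\Big)^{3/2}\le2\beta_{l,i},\qquad\beta_{l,i}|u_{l,i}|\le|\sigma_{l,i}| .$$

Therefore

$$|\langle\nabla\Phi(\hat z),z_{l+1}-z_l\rangle|\le\frac\mu8\big(2\hat H^2+4\hat H|\sigma_l|\big)\le\frac\mu8\big(4H_l^2+2|\sigma_l|^2\big).$$

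Add (9) for $z=z_s$ and for $z=z_t$, and write the right-hand sides as sums over steps. Each step $l\in[s,t)$ occurs once. By Lemma 3.4,

$$\|U_s-\hat U\|_F^2+\|U_t-\hat U\|_F^2\le\frac18\sum_l\big(5H_l^2+3|\sigma_l|^2\big)\le\frac18\sum_l\big(11H_l^2+24e_l^2\big).$$

The quantity $\|U_t-U_s\|_F^2$ is at most twice the left-hand side. □

Since (6) does not hold at every point, we analyze a *monitored run*, which differs from a run of Algorithm 3.3 in two ways.

- At any point with $\Phi>\mu e^\ell$, it uses $U$ in place of $\tilde U$.
- If a cycle is about to start at such a point, it starts from the initial point instead.

The initial point has $\Phi\le2m\Lambda+1\le3m\Lambda\le\mu e^\ell$, so the second rule can only decrease $\Phi$. By Proposition 3.1(ii), every monitored cycle satisfies the hypotheses of Proposition 2.6 and Lemma 3.5. The two runs coincide as long as $\Phi\le\mu e^\ell$.

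**Proposition 3.6.** *In a monitored run, $\mathbb EH(z_\tau)^2\le400\,\theta v$. With probability at least $1-\delta^2/10$, all iterates satisfy $\Phi\le\mu e^\ell$.*

*Proof.* Consider one cycle and condition on its starting point. Put $\mathcal H=\sum_t\mathbb EH_t^2$ and $\mathcal E=\sum_t\mathbb Ee_t^2$, with sums over $0\le t<1/\mu$. Both are finite, because the iterates stay in a compact set of positive vectors.

The intervals $[t^-,t)$ with a common value of $\omega(t)$ are disjoint, and $\omega$ takes $J$ values. Proposition 2.6, Lemma 3.5 and (7) give

$$\mathcal E\le\frac{320}K\big(6v+18\mathcal H+6J(\mathcal H+\mathcal E)\big)+9\mu\le\frac{\mathcal H+\mathcal E}{10}+\frac v2 .$$

Hence the errors are controlled by the residuals:

$$\mathcal E\le\mathcal H/8+v .\tag{10}$$

Let $\Psi_0$ and $\Psi_+$ be the values of $\Psi$ at the two ends of the cycle. Summing Lemma 3.4 over the cycle gives

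$$0\le\mathbb E\Psi_+\le\Psi_0-\frac{\mu\mathcal H}{32}+\frac{\mu v}4 .\tag{11}$$

Summing it from time $t$ onwards gives $\mathbb E\Psi_+\le\mathbb E\Psi_t+\mu\mathcal E/4$. Average this over $t$, and use (7) and (10), to get

$$\mathbb E\Psi_+\le6\mu\mathcal H+5\theta v .$$

Adding $192$ times (11) to this inequality, we find

$$\mathbb E\Psi_+-10\theta v\le\frac{192}{193}\big(\Psi_0-10\theta v\big).$$

Thus every cycle starts with $\mathbb E\Psi_0\le3m\Lambda+10\theta v\le6m\Lambda$. The last one starts with $\mathbb E\Psi_0\le3m\Lambda e^{-\ell}+10\theta v\le11\theta v$. For the last cycle, (11) gives

$$\mathbb EH(z_\tau)^2=\mathbb E[\mu\mathcal H]\le32\,\mathbb E\Psi_0+8\mu v\le400\,\theta v .$$

Within any cycle, Lemma 3.4, (10) and (11) give $\mathbb E\Psi_t\le2\Psi_0+\mu v/2$. So every iterate has $\mathbb E\Phi\le14m\Lambda$. A run has at most $200\ell/\mu$ steps, and the second claim follows from Markov's inequality, a union bound and (5). □

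**Theorem 3.7.** *Under Assumption 2.1, Algorithm 3.3 returns an $\varepsilon$-solution of (2) with probability at least $1-\delta$. It uses $O(\ell^6\varepsilon^{-3/2})$ products of $L$ or $L^\top$ with vectors, and $O(n+q)$ further operations per product. The matrix $V$ has $O(\ell/\varepsilon)$ columns.*

*Proof.* By Proposition 3.6, with probability at least $4/5$ a run coincides with the monitored one and has $H(z_\tau)^2\le4000\,\theta v$. Condition on such a point $z=z_\tau$. Then $\lambda(z)\le1+\theta$ and $\Pi\ge v/(1+\theta)$. If $c_0$ is small, then $H^2\le\Pi/4$, so the last statement of Proposition 3.2 applies.

Put $V_0=\sqrt\mu\,U(z)G$. By (6), $\mathbb E\|V-V_0\|_F^2\le\mu^2$. The variable $\alpha_i(z,V_0)^2$ is an average of $1/\mu$ independent positive semidefinite Gaussian quadratic forms. It has mean $\alpha_i^2$ and variance at most $2\mu\alpha_i^4$. Hence $\mathbb E(\alpha_i(z,V_0)-\alpha_i)^2\le2\mu\alpha_i^2$, and

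$$\mathbb E|\alpha(z,V)-\beta|^2=O(\theta v).$$

The matrix $S=(1+\theta)I-N(z)$ is positive semidefinite, and

$$\mathbb E\langle S,VV^\top\rangle\le2\langle S,\rho\rangle+4\mu^2\le4\theta\,\mathrm{tr}\,\rho+4\mu^2=O(\theta v).$$

By Markov's inequality, with conditional probability at least $3/4$ both random quantities are at most $c_2\theta v$, for an absolute constant $c_2$.

In that event, and for small $c_0$, we have $|\alpha(z,V)|^2\ge\Pi/4$ and hence $\|V\|_F^2\ge v/8$. Proposition 3.1(i) gives

$$g(V)\ge(1-8c_2\theta)(\Pi-c_2\theta v)\ge(1-O(\theta))\,\Pi(\bar z).$$

Fix $c_0$ so small that this implies the test in Step 4.

Each run then passes the test with probability at least $1/2$, so all runs fail with probability at most $\delta/2$. A run produces an infeasible $\bar z$ with probability at most $\delta^2/10$, and there are at most $2/\delta$ runs. This proves the first claim.

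A cycle applies $\tilde U$ to $K/\mu+2K\sum_t\omega(t)=K(J+1)/\mu=O(\ell^3/\varepsilon)$ vectors. Each application takes $O(\sqrt{\ell/\mu})=O(\ell/\sqrt\varepsilon)$ products. There are $O(\ell)$ runs of $O(\ell)$ cycles each, and Steps 3 and 4 cost less than a cycle. □

Examples 2.2 and 2.3 now give the following.

**Corollary 3.8.** *Each of the following holds with probability at least $1-\delta$.*

*(i) If $\|C\|\le1$ and $w>0$ has unit sum, one finds feasible points $x$ and $X$ for (1) with gap at most $\varepsilon$. This takes $\tilde O(\varepsilon^{-3/2})$ products with $C$ and $\tilde O(n\varepsilon^{-3/2})$ further operations. The matrix $X$ is given by a factor with $\tilde O(1/\varepsilon)$ columns.*

*(ii) For a graph with positive edge weights, the Max-Cut relaxation and its dual are solved to relative accuracy $\varepsilon$ in $\tilde O(|E|\varepsilon^{-3/2})$ operations, with the primal matrix in factored form.*

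## 4. Removing the curvature of the objective

Proposition 3.2 relies on the curvature of $\Pi$. A linear objective can be handled by solving a sequence of reweighted problems (2). Consider the dual pair

$$\max\Big\{\sum_iy_i:\ y\ge0,\ \sum_iy_iA_i\preceq I\Big\},\qquad\min\{\mathrm{tr}\,Y:\ Y\succeq0,\ \langle A_i,Y\rangle\ge1\text{ for all }i\}.$$

**Theorem 4.1.** *Let $A_i=L_iL_i^\top$, where $L$ is given explicitly and has no zero row or column, and let $\varepsilon\le1/24$. With probability at least $1-\delta$, in $\tilde O(\mathrm{nnz}(L)\varepsilon^{-5/2})$ operations one finds a feasible $y$ and a factored matrix $Y\succeq0$ such that*
$$\mathrm{tr}\,Y=\sum_iy_i,\qquad\langle A_i,Y\rangle\ge1-12\varepsilon\quad\text{for all }i.$$

*Proof.* For positive weights $w$, put

$$v(w):=\min\Big\{\sum_i\frac{w_i}{y_i}:\ y>0,\ \sum_iy_iA_i\preceq I\Big\}.$$

This is problem (2) for the blocks $\sqrt{w_i}L_i$, with $y_i=w_iz_i$. Start from $w_i=1/\mathrm{tr}A_i$. The point $y=w/m$ is feasible, so $v(w)\le m^2$.

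We perform $T=\lceil\log(2nm^2)/\varepsilon\rceil$ rounds. In each round, Theorem 3.7 with failure probability $\delta/T$ provides a feasible $y$ and a factored matrix $Y$ of trace one. With $r_i=\langle A_i,Y\rangle$, they satisfy

$$\kappa:=\sum_i\frac{w_i}{y_i}\le(1+\varepsilon)\Big(\sum_i\sqrt{w_ir_i}\Big)^2\le(1+\varepsilon)v(w).$$

Put $S=\sum_iy_i$ and $\varphi_i=e^{(1-Sr_i)/2}$, and update the weights by $w_i^+=w_i\varphi_i$.

To bound $v(w^+)$, define $\pi_i=w_i/(\kappa y_i)$, $p_i=y_ir_i$ and $h_i=\sqrt{\pi_i}-\sqrt{p_i}$. Then

$$\sum_i\pi_i=1,\qquad\sum_ip_i\le1,\qquad\sum_i\sqrt{\pi_ip_i}\ge(1+\varepsilon)^{-1/2}.$$

Consequently $|h|^2\le\varepsilon$ and $\sum_ip_i\ge1-\varepsilon$. Since $ce^{1-c}\le1$ for $c\ge0$, we also have

$$\sum_ip_i\varphi_i^2=\sum_i\frac{y_i}S\,Sr_ie^{1-Sr_i}\le1 .$$

Expanding $\pi_i=(\sqrt{p_i}+h_i)^2$ and using $\varphi_i\le2$ gives

$$\pi_i(\varphi_i-1)\le p_i(\varphi_i-1)+\tfrac12p_i(\varphi_i-1)^2+3h_i^2=\tfrac12p_i(\varphi_i^2-1)+3h_i^2 .$$

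The sum of the right-hand sides is at most $4\varepsilon$. Therefore $v(w^+)\le\kappa\sum_i\pi_i\varphi_i\le e^{5\varepsilon}v(w)$.

On the other hand, $v(w)\ge w_i\|A_i\|\ge w_i\,\mathrm{tr}A_i/n$ for every $w$ and $i$. After $T$ rounds we thus have

$$\frac12\sum_{t=1}^T\big(1-S_t\langle A_i,Y_t\rangle\big)\le\log(nm^2)+5\varepsilon T\le6\varepsilon T .$$

The averages of $y_t$ and of $S_tY_t$ have the required properties. □

## 5. Optimality of the exponent

We now show that Corollary 3.8(i) cannot be improved beyond logarithmic factors. The methods considered may choose their vectors adaptively and perform any computation between products.

### 5.1. A family of hard instances

Let $s$ be a large integer, and put

$$r=432000\,s^2,\qquad d=rs,\qquad\gamma=\frac1{27000\,s^2}=\frac{16}r .$$

Let $G\in\mathbb R^{d\times(d-r)}$ be Gaussian, let $W=GG^\top$, and let $P$ be the orthogonal projector onto $\ker W$.

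We use two facts about an $a\times b$ Gaussian matrix with $a\ge b$. Its singular values lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$, and each bound fails with probability at most $e^{-t^2/2}$ [DS01, Thm. II.13]. If $b\ge2$ and $a-b\ge2$, its pseudoinverse has expected norm at most $e\sqrt a/(a-b)$ [HMT11, Prop. 10.2].

In addition, each diagonal entry of $P$ is distributed as the share of $r$ coordinates in the squared norm of a Gaussian vector of $\mathbb R^d$. For $s\ge32$, it exceeds $1/4$ with probability $e^{-\Omega(d)}$. These facts and Markov's inequality show that, for large $s$, with probability at least $0.9$,

$$\gamma(I-P)\preceq\frac W{9d}\preceq I,\qquad\max_aP_{aa}\le\frac14 .\tag{12}$$

By [ABI86], there is a list of $n=O(d^4)$ vectors in $\{\pm1\}^d$ such that a uniformly chosen member $\xi$ has unbiased, 8-wise independent coordinates. Let $B\in\mathbb R^{n\times d}$ have rows $\xi^\top/\sqrt n$, so that $B^\top B=I$. The instance is

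$$w=\frac{\mathbf 1}n,\qquad C=-E,\qquad E:=\frac12\Big(\frac{BWB^\top}{9d}+I-BB^\top\Big).$$

Under (12) we have $0\preceq E\preceq I/2$ and $EBP=0$. A product with $C$ requires one product with $W$.

**Proposition 5.1.** *Suppose (12) holds and $\varepsilon\le1/(11000r)$. From any $\varepsilon$-optimal feasible point on either side of (1), one can compute, without access to $W$, a symmetric matrix $M\ne0$ such that*

$$\langle P,M\rangle\ge\frac{\sqrt r}{102}\|M\|_F .\tag{13}$$

*Proof.* We write $Z^\circ$ for the off-diagonal part of a matrix $Z$.

*Primal points.* Let $X=FF^\top$ be feasible. Put $Z=B^\top XB$, $R=(I-BB^\top)F$ and $Q=\xi^\top Z\xi$. Then $\|R\|_F^2=1-\mathrm{tr}Z\le2\langle E,X\rangle$.

The rows of $F$ have norm $1/\sqrt n$, and those of $BB^\top F$ have norm $\sqrt{Q/n}$. Hence $\mathbb E_\xi(\sqrt Q-1)^2\le\|R\|_F^2$. Since $\mathbb E_\xi Q\le1$, the Cauchy–Schwarz inequality gives $\mathbb E_\xi|Q-1|\le2\|R\|_F$.

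The centered variable $Q_0=\xi^\top Z^\circ\xi$ therefore has $\mathbb E_\xi|Q_0|\le4\|R\|_F$, while $\mathbb E_\xi Q_0^2=2\|Z^\circ\|_F^2$. Bonami's inequality for degree two [O'D14, Sec. 9.1] states that $\mathbb E_\xi Q_0^4\le81(\mathbb E_\xi Q_0^2)^2$, and it needs only 8-wise independence. By Hölder's inequality, $(\mathbb E_\xi Q_0^2)^{1/2}\le9\,\mathbb E_\xi|Q_0|$. We conclude that

$$\|Z^\circ\|_F^2\le648\|R\|_F^2\le1296\langle E,X\rangle .\tag{14}$$

By (12), $2\langle E,X\rangle\ge\gamma(1-\langle P,Z\rangle)$ and $\langle P,Z-Z^\circ\rangle\le1/4$. Hence

$$\langle E,X\rangle\le2/r\quad\Longrightarrow\quad\langle P,Z^\circ\rangle\ge1/2 .\tag{15}$$

To bound the optimal value, rescale the rows of $F_0=BP/\sqrt r$ to norm $1/\sqrt n$, choosing any direction for a zero row. Call the result $F$. Since $EF_0=0$, with $Q=\xi^\top P\xi/r$ we get

$$\langle E,FF^\top\rangle\le\tfrac12\|F-F_0\|_F^2=\tfrac12\mathbb E_\xi(\sqrt Q-1)^2\le\tfrac12\mathbb E_\xi(Q-1)^2\le\frac1r .$$

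Applying (14) and (15) at an optimal point, with $\|P\|_F=\sqrt r$, gives

$$\frac1{5184\,r}\le-f_*\le\frac1r .$$

An $\varepsilon$-optimal $X$ thus has $\langle E,X\rangle\le2/r$. By (14) and (15), the matrix $M=Z^\circ$ satisfies (13).

*Dual points.* Let $x$ be feasible and $\varepsilon$-optimal, and put $u=-x$. Then $\mathrm{Diag}(u)\preceq E$, so $u_i\le1/2$. The mean $\bar u$ of the entries is at least $-f_*-\varepsilon\ge1/(10^4r)$.

Define $y_i=u_i/(1-u_i)\in(-1,1]$. For $b$ in the range of $BP$, put $b_i'=b_i/(1-u_i)$. Since $Eb=0$,

$$\sum_iu_ib_i'^2\le b'^\top Eb'\le|b'-b|^2=\sum_iu_i^2b_i'^2 .$$

This says that $\sum_iy_ib_i^2\le0$. Hence $\langle P,B^\top\mathrm{Diag}(y)B\rangle\le0$.

Write $B^\top\mathrm{Diag}(y)B=\bar yI-M$, where $M$ has zero diagonal. The functions $\xi_a\xi_b$ with $a<b$ are orthonormal, so Bessel's inequality gives $\|M\|_F^2\le2|y|^2/n$. Moreover, $y_i-u_i=y_i^2/(1+y_i)\ge y_i^2/2$. Therefore

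$$\langle P,M\rangle\ge r\bar y\ge r\Big(\bar u+\frac14\|M\|_F^2\Big)\ge r\sqrt{\bar u}\,\|M\|_F .$$

The middle expression is positive, so $M\ne0$, and (13) follows. □

### 5.2. Complexity estimate

**Lemma 5.2.** *Let $s\ge32$ and $\kappa\le1/4$. Suppose a method makes at most $\kappa d$ products with $W$ and returns a matrix $M\succeq0$ with $\|M\|_F\le1$. Then*
$$\mathbb E\langle P,M\rangle\le\sqrt r\,\big(39\sqrt\kappa+9/\sqrt s\big).$$

*Proof.* We may fix the random choices of the method, and assume that it queries exactly $p=\lfloor\kappa d\rfloor$ orthonormal vectors. Let $\mathcal F_t$ be the information after $t$ queries, and let $\mathcal V_t$ be the orthogonal complement of those queries.

We claim that there are matrices $W_t$ and linear maps $T_t:\mathcal V_t\to\mathbb R^d$ with the following properties.

- Both $W-W_t$ and $T_t$ are determined by $\mathcal F_t$.
- Given $\mathcal F_t$, the matrix $W_t$ is a standard Wishart matrix on $\mathcal V_t$ with $d-r-t$ degrees of freedom.
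- We have $\ker W=T_t(\ker W_t\cap\mathcal V_t)$, and $T_ty-y\perp\mathcal V_t$ for all $y\in\mathcal V_t$.

For $t=0$, take $W_0=W$ and $T_0=I$. Let $e\in\mathcal V_t$ be the next query, so that its answer is equivalent to $W_te$. By rotation invariance of the Gaussian factor of $W_t$ (the Bartlett decomposition),

$$W_t=(\chi e+g)(\chi e+g)^\top+W_{t+1}.$$

Here $\chi^2$ is chi-square with $d-r-t$ degrees of freedom, $g$ is Gaussian on $\mathcal V_{t+1}$, and $W_{t+1}$ is Wishart on $\mathcal V_{t+1}$ with $d-r-t-1$ degrees of freedom. The three are independent given $\mathcal F_t$. The answer $W_te=\chi^2e+\chi g$ reveals exactly $\chi$ and $g$. Setting

$$T_{t+1}y:=T_t\big(y-e\langle g,y\rangle/\chi\big)$$

completes the induction.

Put $\Gamma_t=T_tT_t^\top$ and $c=T_te$, so that $cc^\top\preceq\Gamma_t$. Since $\mathbb E[|g|^2/\chi^2]=(d-t-1)/(d-r-t-2)$,

$$\mathbb E[\Gamma_{t+1}\mid\mathcal F_t]=\Gamma_t+\frac{r+1}{d-r-t-2}\,cc^\top\preceq\Gamma_t+\frac4s\,cc^\top .$$

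By concavity, each query increases $\mathbb E\log\det(I+\Gamma_t/s)$ by at most $4/s$.

Since $|T_py|\ge|y|$, the matrix $\Gamma_p$ has $d-p$ eigenvalues $\lambda_a\ge1$, and its other eigenvalues vanish. Hence

$$\mathbb E\sum_a\log\Big(1+\frac{\lambda_a-1}{s+1}\Big)\le p\log\Big(1+\frac1s\Big)+\frac{4p}s\le5\kappa r .$$

Put $D=\sum_a\min\{1,(\lambda_a-1)/s\}$. As $\log(1+y/2)\ge y/3$ on $[0,1]$, we get $\mathbb ED\le15\kappa r$.

Given $\mathcal F_p$, the kernel of $W_p$ in $\mathcal V_p$ is a uniformly distributed subspace of dimension $r$. So $\ker W$ is distributed as the range of $S=T_pG'$, where $G'$ is Gaussian of size $(d-p)\times r$. Except with probability $e^{-d/70}$, we have $S^\top S\succeq G'^\top G'\succeq(d/4)I$, and hence $P\preceq(4/d)SS^\top$.

Let $P_1$ project onto the eigenvectors of $\Gamma_p$ with eigenvalue above $s+1$. Its rank is at most $D$. Outside the exceptional event,

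$$\langle P,M\rangle=\|M^{1/2}P\|_F^2\le2\langle P_1,M\rangle+\frac8d\|M^{1/2}(I-P_1)S\|_F^2 .$$

Now $\mathbb E[SS^\top\mid\mathcal F_p]=r\Gamma_p$ and $\|(I-P_1)\Gamma_p\|_F\le\sqrt d+s\sqrt D$. Since $\langle P,M\rangle\le\sqrt r$ in all cases,

$$\mathbb E[\langle P,M\rangle\mid\mathcal F_p]\le10\sqrt D+8\sqrt{r/s}+\sqrt r\,e^{-d/70}.$$

Taking expectations gives the result. □

**Theorem 5.3.** *There is an absolute constant $c>0$ such that, for every sufficiently small $\varepsilon$, the following holds for some $n=O(\varepsilon^{-6})$. Consider a randomized method that accesses $C$ only through products with vectors. Suppose that for $w=\mathbf 1/n$ and every symmetric $C$ with $\|C\|\le1$, it returns an $\varepsilon$-optimal feasible point for one side of (1) with probability at least $2/3$. Then it makes at least $c\,\varepsilon^{-3/2}$ products in the worst case.*

*Proof.* Take the largest $s$ with $11000\,r\le1/\varepsilon$, so that $d=\Theta(\varepsilon^{-3/2})$. Suppose the method makes at most $10^{-8}d$ products. Run it on the random instance of Section 5.1, stopping it at that budget.

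With probability at least $0.9\cdot\frac23=0.6$, condition (12) holds and the method succeeds. From its output, form $M$ as in Proposition 5.1. Put $\hat M=(M^2)^{1/2}/\|M\|_F$, or $\hat M=0$ if this is undefined. Then $\hat M\succeq0$, and (13) gives

$$\mathbb E\langle P,\hat M\rangle\ge\frac{0.6}{102}\sqrt r>0.005\sqrt r .$$

By Lemma 5.2, the same expectation is at most $(0.0039+9/\sqrt s)\sqrt r$. This is a contradiction for large $s$. □

## 6. Concluding remarks

For problem (1), letting the solver choose the accuracy of each call gives the best possible order of total work, up to logarithms. Making every call of Algorithm 3.3 as accurate as the first one in its cycle would cost $\tilde O(\varepsilon^{-5/2})$ products. On-demand accuracy brings this down to $\tilde O(\varepsilon^{-3/2})$. By Example 2.3 and Theorem 5.3, the exponent in Theorem 3.7 is optimal as well.

The lower bound uses general dense cost matrices and concerns methods that return a feasible point. We do not claim that the exponent $3/2$ is optimal for graph Laplacians or for estimating $f_*$ alone, nor that $5/2$ is optimal in Theorem 4.1. The constants and logarithmic factors have not been optimized, and we have not studied the method in finite precision or tested it numerically.
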